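# Limits of Pooling in a Spatial Lag Model with an Estimated Weight Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam and Souza (2019) write a spatial weight matrix as a combination of expert matrices plus a sparse adjustment. We study how accurately the regression slope can then be estimated from $N$ units and $T$ periods. We assume one regressor, Gaussian data independent over time, strong instruments with unknown cross-sectional covariance, and row and column sum bounds on the weight matrix and the first stage. If $N$ is at most a small multiple of $T$, the minimax error has order $(NT)^{-1/2}$, without expert matrices or sparsity. If $N/(T\log N)\to\infty$ and $N$ is polynomial in $T$, the minimax error over the same class is $T^{-1/2+o(1)}$. Thus a polylogarithmic increase in the number of units raises the error from $T^{-1}$ to about $T^{-1/2}$. In these short panels, with $n$ non-zero adjustments and well-conditioned expert matrices of bounded degree, the minimax error is $(NT)^{-1/2}+\min\{T^{-1/2},n/(NT)\}$ up to a factor $N^{o(1)}$. The lower bounds use a ring of groups of units, with a sign twist that changes the slope but cannot be detected.

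*Key words and phrases.* Minimax lower bound; spatial weight matrix; sparse adjustment; short panel; instrumental variables.

## 1 Introduction

A main attraction of panel data is that a slope shared by $N$ units can usually be estimated from $T$ periods with error $(NT)^{-1/2}$. In a spatial lag model the units are linked through a weight matrix, and the classical theory takes this matrix as given. Once it is estimated, the slope is accompanied by up to $N(N-1)$ nuisance parameters, and it is not clear how much of the gain from pooling remains.

Lam and Souza (2019), hereafter LS, estimate a linear combination of expert matrices together with an adjustment matrix that has $n$ large entries. Put $c_T=\{\log(N\vee T)/T\}^{1/2}$. Their Theorem 2 gives a slope error close to $(NT)^{-1/2}$ when expert matrices are available and $n=o(N^{1/2})$. Without expert matrices it gives error $c_T$ for $n=O(N)$. Both statements require $nc_T\to0$, so the second needs $N=o(T^{1/2})$ if every unit has a link. They do not ask whether these rates or restrictions are necessary.

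Other work also concentrates on sufficient conditions. De Paula et al. (2025) identify and estimate a network from panel data. Chernozhukov et al. (2021) debias an estimator of a sparse deviation from a given network, and propose a pooling step aimed at the root-$NT$ rate for common parameters. Juodis et al. (2026) obtain oracle inference when each unit has a bounded number of links, all strong enough to be detected. Lewbel et al. (2024) and Li et al. (2026) study mismeasured networks. Hayes and Levin (2024) prove minimax bounds, but for an observed network.

The closest lower bounds concern one coefficient in one regression with $s$ non-zero coefficients. An unknown design covariance then costs $s\log N/T$, for $s$ below $N^{1/2}$ (Cai and Guo, 2017; Javanmard and Montanari, 2018; see also Ren et al., 2015). These bounds do not settle our question. A perturbation that escapes detection in one equation may be evident when it is repeated in $N$ equations. In long panels we show that pooling removes the cost altogether.

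This paper finds the minimax exponent for the slope in a Gaussian, serially independent version of the LS model with one regressor. The instruments have an unknown, well-conditioned covariance matrix, and the weight matrix and first stage satisfy row and column sum bounds. We call a panel *long* if $N\le c_0T$ for a small constant $c_0$. We call it *short* if $N/(T\log N)\to\infty$ and $\log N=O(\log T)$.

In a long panel, a closed-form estimator attains $(NT)^{-1/2}$ without sparsity or expert knowledge. In a short panel, no estimator improves on $T^{-1/2}$ by a power of $T$ over the same class, even with an exogenous regressor. Expert knowledge therefore affects the rate in short panels but not in long ones. For well-conditioned expert matrices of bounded degree, we show that root-$NT$ estimation in a short panel tolerates about $(NT)^{1/2}$ wrong entries, together with further errors of total absolute size about $N^{1/2}$. Neither allowance can be enlarged by a power of $N$. The lower bound for the number of wrong entries uses an endogenous regressor, as the LS model permits. We know of no earlier minimax bounds for this problem.

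Several ideas in the lower bound have precedents. Kong and Valiant (2017) estimate spectral moments from few samples by summing over cycles. Jin et al. (2023) use locally identical cycle graphs to match spectral moments, and Fanizza et al. (2026) use moment matching for invariant mixtures of quantum states. Our passage to sparse matrices combines moment matching for normal mixtures (Cai and Low, 2011) with the idea of dithered quantization (Gray and Stockham, 1993). The particular difficulty here is that all $N$ equations must have exactly the same slope while the weights remain absolutely summable.

Section 2 gives the model, the hard example and two estimators. Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in the supplementary material that follows.

## 2 Model and Motivation

We observe $N$-vectors $y_t$, $x_t$ and $b_t$ of outcomes, regressors and instruments, for $t=1,\dots,T$. They satisfy

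$$y_t=\mu+Wy_t+\beta x_t+\epsilon_t,\qquad x_t=\Gamma b_t+v_t,\qquad W=A+\sum_{r=1}^M\delta_rW_{0r}.\tag{2.1}$$

The expert matrices $W_{0r}$ are known, and $M=0$ is allowed. The matrices $A$ and $W_{0r}$ have zero diagonals. All other parameters, including covariances, are unknown. An exogenous regressor corresponds to $x_t=b_t$.

The data will be Gaussian and independent over time. Orthonormal contrasts over time then remove $\mu$ at the cost of one period, so we set $\mu=0$. The reduced form is

$$y_t=\Theta b_t+u_t,\qquad \Theta=\beta(I-W)^{-1}\Gamma,\qquad u_t=(I-W)^{-1}(\beta v_t+\epsilon_t).\tag{2.2}$$

Every diagonal entry of $\Gamma\Theta^{-1}=(I-W)/\beta$ equals $1/\beta$, which identifies the slope.

We write $Y,X,B,\mathcal E,U$ for the $N\times T$ matrices with columns $y_t,x_t,b_t,\epsilon_t,u_t$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral (or Euclidean), Frobenius and largest-entry norms. The largest absolute column and row sums are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Their maximum $\|\cdot\|_\diamond$ is submultiplicative and dominates $\|\cdot\|$. Finally,

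$$|A|_1=\sum_{i,j}|A_{ij}|,\qquad \langle A,A'\rangle=\operatorname{tr}(A^{\mathrm T}A'),\qquad \nu=(NT)^{-1/2}.$$

### 2.1 A ring with a hidden twist

Arrange $d\ge3$ groups of $m$ units in a ring, and call $m$ its width. For a sign $s=\pm1$, define the $d\times d$ matrix $P_s$ by $P_se_j=e_{j+1}$ for $j<d$ and $P_se_d=se_1$. Draw independent Haar orthogonal $m\times m$ matrices $O_1,\dots,O_d$, and set

$$P=O(P_s\otimes I_m)O^{\mathrm T},\qquad O=\operatorname{diag}(O_1,\dots,O_d).$$

Thus $P$ maps each group to the next by a random orthogonal matrix, and $P^d=sI$. With $\rho=1/10$, $0<a\le\rho$, and independent standard normal vectors $\xi_t,u_t$, let

$$b_t=\{I-(\rho-a)P\}\xi_t,\qquad y_t=(I-\rho P)\xi_t+u_t.\tag{2.3}$$

Then $\Omega y_t=b_t+\Omega u_t$, where $\Omega=I+aP(I-\rho P)^{-1}$. Summing the geometric series gives

$$\Omega=\omega_sI+K,\qquad \omega_s=1+\frac{sa\rho^{d-1}}{1-s\rho^d},\qquad K=\frac{a}{1-s\rho^d}\sum_{l=1}^{d-1}\rho^{l-1}P^l.\tag{2.4}$$

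The matrix $K$ has zero diagonal. Given $P$, (2.3) is therefore a spatial lag model with $x_t=b_t$, $W=-K/\omega_s$ and $\beta=1/\omega_s$.

The slope depends on the twist $s$. However, only adjacent groups are correlated, so $s$ can be learned only by going all the way around the ring. Lemma 1 shows that each group reduces the available evidence by a factor of order $(T/m)^{1/2}$. Absolute summability of $W$ allows $a$ to be of order $m^{-1/2}$. Taking $m$ somewhat larger than $T$ will hide a change of nearly $T^{-1/2}$ in the slope.

### 2.2 An estimator for long panels

Define

$$\widehat\beta_L=\frac{N}{\operatorname{tr}\{XB^{\mathrm T}(YB^{\mathrm T})^{-1}\}}.\tag{2.5}$$

This is the harmonic mean of the $N$ equation-by-equation instrumental variable estimators that leave $W$ unrestricted. It is a relative of the mean group estimator of Pesaran and Smith (1995).

### 2.3 An estimator for short panels

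We construct instruments that are nearly orthogonal to the outcomes of all other units. The three steps adapt, respectively, Javanmard and Montanari (2014), Cai et al. (2011), and the Dantzig-type moment estimator used by Chernozhukov et al. (2021).

Split the periods into halves of lengths $T_1,T_2$, indicated by subscripts. Below, $C_1,\dots,C_4$ are tuning constants.

1. For $h=1,2$, use $B_h$ alone to choose an $N\times T_h$ matrix $V_h$ with row norms at most $C_1T^{1/2}$ and $\|B_hV_h^{\mathrm T}/T_h-I\|_{\max}\le C_1c_T$. Put $\widehat\Theta_h=Y_hV_h^{\mathrm T}/T_h$.

2. Use $\widehat\Theta_1$ alone to choose $Q$ with $\|Q\|_1\le C_2$ and $\|\widehat\Theta_1Q-I\|_{\max}\le C_3c_T$. Put $G=Q^{\mathrm T}V_2$.

3. For a candidate $(A',\delta',\beta')$ with $\operatorname{diag}A'=0$, put $W'=A'+\sum_r\delta'_rW_{0r}$ and $\mathcal M=\{(I-W')Y_2-\beta'X_2\}G^{\mathrm T}/T_2$. Minimize $|A'|_1$ subject to
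$$\|W'\|_\infty\le1,\qquad \|\mathcal M\|_{\max}\le C_4c_T,\qquad |\langle L,\mathcal M\rangle|\le C_4N\nu\quad\text{for }L\in\{I,W_{01},\dots,W_{0M}\}.\tag{2.6}$$

Call the resulting slope $\widehat\beta_S$. All three problems are convex. The output of an infeasible problem is set to zero.

## 3 Properties of the Estimators and Lower Bounds

### 3.1 Assumptions

Fix $\eta\in(0,1)$ and $\kappa\ge4$. Let $n\ge0$ be an integer and $R\in[0,1]$. Both may depend on $N$ and $T$.

**M1.** $\|W\|_\diamond\le\eta$ and $\kappa^{-1}\le|\beta|\le\kappa$.

**M2.** The vectors $(b_t,\epsilon_t,v_t)$ are centered Gaussian and i.i.d. over $t$, with $b_t$ independent of $(\epsilon_t,v_t)$. The eigenvalues of $\operatorname{var}(b_t)$ lie in $[\kappa^{-1},\kappa]$. Those of $\operatorname{var}(\epsilon_t)$ and $\operatorname{var}(v_t)$ are at most $\kappa$.

**M3.** $\|\Gamma\|_\diamond\le\kappa$ and $\|\Gamma^{-1}\|_\diamond\le\kappa$.

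**M4.** Outside some set of at most $n$ entries, the absolute entries of $A$ sum to at most $NR$.

**R1.** $M\le\kappa$. Each $W_{0r}$ has entries in $[-1,1]$, with at most $\kappa$ non-zeros in each row and column. Moreover, $\|\sum_rf_rW_{0r}\|_F^2\ge N\|f\|^2/\kappa$ for all $f\in\mathbb R^M$.

Let $\mathcal P(n,R)$ be the class of models satisfying M1 to M4. Its minimax error is

$$\mathfrak r(n,R)=\inf\Big\{e>0:\ \text{some estimator has }\sup_{\mathcal P(n,R)}\Pr(|\widehat\beta-\beta|>e)\le\tfrac14\Big\}.$$

### 3.2 Explanations for the assumptions

Assumption M1 adds the usual column sum bound to the row sum bound of LS, and keeps the slope away from zero. Assumption M4 is their approximate sparsity, without a minimum size for the $n$ exceptional entries. The choice $R=0$ gives exact sparsity. With $M=0$ and $R=1$, it imposes nothing beyond M1, and we call this the *unrestricted class*.

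Assumption R1 is used only for the upper bound in Theorem 2, and is vacuous if $M=0$. It covers sufficiently distinct contiguity matrices of bounded degree.

Our assumptions and those of LS are not nested. They allow serial dependence, non-Gaussian data and several regressors. Their Assumption R4 also asks the singular values of $\operatorname{cov}(b_t,y_t)$ to grow as a power of $N$, whereas ours are of order one. With bounded variances, order one is the best possible for the smallest singular value. Indeed, the singular values sum to at most $(E\|b_t\|^2E\|y_t\|^2)^{1/2}=O(N)$.

### 3.3 Main results

Limits are taken as $T\to\infty$. Constants depend only on $\eta$, $\kappa$ and, where it appears, $\alpha$.

**Theorem 1** (Long panels). *There is $c_0>0$ such that, if $N\le c_0T$, then $\widehat\beta_L-\beta=O_p(\nu)$ uniformly under M1 to M3. In this regime $\mathfrak r(n,R)\asymp\nu$ for all $n$, $R$ and expert matrices.*

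In our setting, the rate $c_T$ that LS obtain without expert matrices can thus be improved by more than a factor $N^{1/2}$. The number of units can be proportional to $T$, and no sparsity is needed.

**Theorem 2** (Upper bound). *Assume R1 and $c_T\to0$, and fix $\alpha\in(0,1)$. There are $c_1>0$ and tuning constants with the following property. Compute $\widehat\beta_S$ with the expert matrices if $n\le c_1N$, and without them otherwise. Then for large $T$, under every model in $\mathcal P(n,R)$, with probability at least $1-\alpha$,*

$$|\widehat\beta_S-\beta|\le C\Big[\nu+c_T\min\Big\{1,\ R+\frac{nc_T}{N}\Big\}\Big].$$

In particular, the root-$NT$ rate holds whenever

$$n\lesssim\frac{(NT)^{1/2}}{\log(N\vee T)},\qquad NR\lesssim\Big\{\frac{N}{\log(N\vee T)}\Big\}^{1/2}.\tag{3.1}$$

LS require $n=o(N^{1/2}\wedge c_T^{-1})$, and their Assumption R8 limits the total size of the small entries to roughly $(N/T)^{1/2}$. Our main result shows that Theorem 2 is nearly the best possible in short panels.

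**Theorem 3** (Lower bound). *Suppose that $N/(T\log N)\to\infty$ and $\log N=O(\log T)$. Define*

$$\ell=\min\Big\{(\log N)^{1/2},\ \frac13\log\frac{N}{T\log N}\Big\},\qquad d=\Big\lceil\frac{2\log N}{\ell}\Big\rceil=o(\log N).\tag{3.2}$$

*For large $T$, and all $n$, $R$ and expert matrices,*

$$\mathfrak r(n,R)\ge\max\Big[\frac\nu4,\ \frac{e^{-Cd}}{T^{1/2}}\min\Big\{1,\ R+\frac{n}{NT^{1/2}}\Big\}\Big].$$

*The bound with $n=0$ also holds over the subclass in which $x_t=b_t$.*

The factor $e^{-Cd}$ is always $N^{-o(1)}$. It is $\exp\{-O(\sqrt{\log N})\}$ if $N\ge T^{1+\varepsilon}$ for a fixed $\varepsilon>0$. The three theorems immediately give the following.

**Corollary 1.** *For the unrestricted class, the minimax error has order $(NT)^{-1/2}$ in long panels and equals $T^{-1/2+o(1)}$ in short panels. In short panels satisfying R1,*

$$\mathfrak r(n,R)=N^{o(1)}\Big[\frac1{(NT)^{1/2}}+\min\Big\{\frac1{T^{1/2}},\ \frac R{T^{1/2}}+\frac n{NT}\Big\}\Big].$$

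For the unrestricted class, the error has order $T^{-1}$ at $N=\lfloor c_0T\rfloor$ and is $T^{-1/2+o(1)}$ at $N=\lfloor T\log^2T\rfloor$. One cannot recover the faster rate by discarding units, since their outcomes become omitted variables in the remaining equations. The corollary also shows that neither bound in (3.1) can be enlarged by a power of $N$ in short panels.

**Remark 1.** The hard examples consist of weak links. In the exogenous example, all weights are $O(\log N/T)$ with probability tending to one, far below the order $c_T$ of the LS penalty. Theorem 3 therefore does not contradict oracle results that assume detectable links. It shows that the absence of large adjustments does not by itself justify root-$NT$ standard errors.

## 4 Conclusion

In the Gaussian model studied here, the value of expert knowledge for the slope depends on the shape of the panel. In long panels it does not affect the rate. In short panels it determines where the error lies between $(NT)^{-1/2}$ and about $T^{-1/2}$.

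We have not determined the $N^{o(1)}$ factor, or the rate when $N$ lies between $c_0T$ and a multiple of $T\log N$. Our exactly sparse example has an endogenous regressor, and we do not know whether that bound persists when $x_t=b_t$. Both examples rely on the instrument covariance being unknown. The lower bounds extend to any larger class of models, but the upper bounds are proved only under M2.

## Supplementary Material

Auxiliary notation is local to each subsection.

### S.1 A testing bound

Consider two priors with constant slopes $\beta_+$ and $\beta_-$, each giving probability at least $0.98$ to $\mathcal P(n,R)$. If the two marginal laws of the data have total variation distance $\mathrm{TV}\le1/4$, then

$$\mathfrak r(n,R)\ge|\beta_+-\beta_-|/2.\tag{S.1}$$

Otherwise, choosing the slope nearer to a suitable estimator would give a test whose two error probabilities sum to at most $2(0.25+0.02)<1-\mathrm{TV}$, which is impossible.

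Take $A=0$, $\delta=0$, and standard normal $x_t=b_t$ and $\epsilon_t$. The slopes $1$ and $1+\nu/2$ give Kullback–Leibler divergence $1/8$. By Pinsker's inequality,

$$\mathfrak r(n,R)\ge\nu/4.\tag{S.2}$$

### S.2 The twist cannot be detected

**Lemma 1.** *Let $m\ge4T$. Let $\mathbb P_s$ be the law of $(b_t,y_t)_{t\le T}$ in (2.3), averaged over $O$. Then*

$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le m(6T/m)^{d/2}.$$

*Proof. Step 1: separating white noise.* Replace $y_t$ by $z_t=y_t-b_t=u_t-aP\xi_t$. By orthogonal invariance of $(\xi_t,u_t)$, the data are obtained by applying $O$ to $m$ independent *strands*. A strand consists of $T$ independent copies of the $2d$-vector

$$\begin{pmatrix}I-(\rho-a)P_s&0\\-aP_s&I\end{pmatrix}\begin{pmatrix}\xi\\u\end{pmatrix},$$

where $\xi,u\in\mathbb R^d$ are independent and standard normal. The matrix is within $\rho$ of the identity in spectral norm. The covariance of this vector is therefore $0.81(I+H_s)$, with $0\preceq H_s\preceq I/2$.

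Order the coordinates by position on the ring, so that $H_s$ is a $d\times d$ array of $2\times2$ blocks. Since $P_sP_s^{\mathrm T}=I$, only diagonal and cyclically adjacent blocks are non-zero. Changing $s$ negates blocks $(1,d)$ and $(d,1)$ and leaves the others unchanged.

After division by $0.9$, the data from the groups can be represented as the $m\times2T$ matrices

$$O_jF_j+Z_j,\qquad j=1,\dots,d.$$

Here the $Z_j$ are standard Gaussian, each row of $(F_1,\dots,F_d)$ consists of $T$ draws from $N(0,H_s)$, and all these ingredients are independent.

*Step 2: changing one strand.* Allow each row to have its own sign. By the triangle inequality, it suffices to show that changing one sign costs at most $(6T/m)^{d/2}$ in total variation. By symmetry, consider the first row.

Write $F_j=e_1f_j^{\mathrm T}+F_j^0$, where $F_j^0$ has zero first row. As a function of $F_j^0$, choose a $2T$-dimensional subspace $\mathcal L_j\subset e_1^\perp$ that contains its columns. Reveal all the $F_j^0$ and the restrictions of $O_j$ to $\mathcal L_j$. This cannot decrease the distance.

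The revealed variables are independent of the $f_j$ and $Z_j$, and their law does not depend on the sign being changed. Conditionally on them, the vectors $w_j=O_je_1$ are independent and uniform on the unit spheres of $(O_j\mathcal L_j)^\perp$. These spaces have dimension $p=m-2T\ge m/2$.

Subtract the known matrix $O_jF_j^0$. The component in $O_j\mathcal L_j$ is then independent noise and can be dropped. In orthonormal coordinates, we are left with

$$w_jf_j^{\mathrm T}+Z_j'\in\mathbb R^{p\times2T},\qquad j=1,\dots,d,\tag{S.3}$$

with standard Gaussian $Z_j'$. Let $L_s$ be the density of (S.3) relative to the standard Gaussian law $\mathbb P_0$.

*Step 3: a second moment identity.* Given the $w_j$, (S.3) consists of $T$ draws from $N(0,I+VH_sV^{\mathrm T})$, where $V=\operatorname{diag}_j(I_2\otimes w_j)$. For positive semidefinite $H,H'$ of norm below one, Gaussian integration shows that the likelihood ratios of $N(0,I+H)$ and $N(0,I+H')$ to $N(0,I)$ have inner product $\det(I-HH')^{-1/2}$. Hence

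$$\int(L_+-L_-)^2\,d\mathbb P_0=E\,\Phi(r),\qquad \Phi=\sum_{s,s'}ss'\phi_{ss'},\qquad \phi_{ss'}(r)=\det(I-DH_sDH_{s'})^{-T/2}.$$

Here $D=\operatorname{diag}_j(r_jI_2)$, and the $r_j$ are independent copies of one coordinate of a uniform unit vector in $\mathbb R^p$.

The formula

$$\log\phi_{ss'}(r)=\frac T2\sum_{l\ge1}\frac1l\operatorname{tr}\{(DH_sDH_{s'})^l\}$$

extends $\phi_{ss'}$ analytically to complex $r$ with $\max_j|r_j|<2$. When $\max_j|r_j|\le1$, the $l$th trace has modulus at most $4^{-l}\|D\|_F^2$. On this polydisc, therefore,

$$|\phi_{ss'}(r)|\le\exp\Big(\frac T3\sum_j|r_j|^2\Big).\tag{S.4}$$

*Step 4: cutting the ring.* Let $\overline\Phi$ be the average of $\Phi$ over all $2^d$ changes of sign of its arguments. By symmetry, $E\Phi(r)=E\overline\Phi(r)$.

Suppose $r_j=0$. Let $\Lambda$ negate positions $j+1,\dots,d$. The block structure in Step 1 gives $DH_-D=D\Lambda H_+\Lambda D$, so $\phi_{-,s'}(r)=\phi_{+,s'}(\Lambda r)$. Averaging over signs yields $\overline\Phi(r)=0$.

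Thus $\overline\Phi$ is even in each coordinate and vanishes on every coordinate hyperplane. It follows that $\overline\Phi(r)/\prod_jr_j^2$ is analytic. For real $r\in[-1,1]^d$, apply the maximum principle to this quotient on the polydisc with radii $|r_j|\vee T^{-1/2}$. By (S.4),

$$|\overline\Phi(r)|\le4\prod_{j=1}^dTr_j^2\exp\{(1+Tr_j^2)/3\}.$$

The even moments of $r_j$ are at most those of $N(0,1/p)$. Since $p\ge m/2\ge2T$, each factor has expectation at most

$$e^{1/3}\,\frac Tp\Big(1-\frac{2T}{3p}\Big)^{-3/2}\le\frac{6T}m.$$

So $\int(L_+-L_-)^2d\mathbb P_0\le4(6T/m)^d$. By the Cauchy–Schwarz inequality, changing one sign costs at most $(6T/m)^{d/2}$. ∎

### S.3 Random rounding to sparse weights

**Lemma 2.** *Let $d\ge1$ be an integer, $h>0$ and $0<q\le1$.*

*(i) For $|\theta|\le qh11^{-d}$ there are probability laws $\pi_\theta$ on $\{0,h,\dots,dh\}$ with $\pi_\theta\{0\}\ge1-q$, such that $\int(w-\theta)^l\pi_\theta(dw)$ does not depend on $\theta$ for $l\le d$.*

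*(ii) Let $V,V'$ be bounded in absolute value by $\varepsilon\le1$ and have the same first $d$ moments. If $Z$ is an independent standard normal variable, then $\mathrm{TV}(V+Z,V'+Z)\le\varepsilon^{d+1}$.*

*Proof.* (i) Let $\pi_0$ put mass $q/(2d)$ on each non-zero point and the rest on zero. Let $\lambda_0,\dots,\lambda_d$ be the Lagrange basis polynomials for the nodes $0,\dots,d$. Define

$$\pi_\theta\{jh\}=\int\lambda_j\{(w+\theta)/h\}\,\pi_0(dw).$$

Interpolation gives $\int f\,d\pi_\theta=\int f(w+\theta)\pi_0(dw)$ for every polynomial $f$ of degree at most $d$. This proves the moment property and shows that the masses sum to one.

On $[-1,d+1]$,

$$|\lambda_j'|\le\frac{d(d+1)^{d-1}}{j!\,(d-j)!}\le\frac{2^d(d+1)^d}{d!}\le(2e)^d.$$

Each mass therefore differs from its value under $\pi_0$ by at most $q(2e/11)^d\le q2^{-d}\le q/(2d)$. So the non-zero points have masses in $[0,q/d]$, as required.

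(ii) The squared $L^2\{N(0,1)\}$ distance between the two likelihood ratios is

$$\sum_{l>d}\frac{(EV^l-EV'^l)^2}{l!}\le4\varepsilon^{2d+2}.$$

Apply the Cauchy–Schwarz inequality. ∎

### S.4 Proof of Theorem 3

Take $\ell$ and $d$ from (3.2), and put $m=\lceil6e^{2\ell}T\rceil$. Then $\ell\to\infty$, $d^2\ge4\log N$ and $\ell\le d$. For large $T$ we also have $md\le e^{3\ell}T\log N\le N$. In both examples below $\delta=0$, so $A=W$ and the expert matrices play no role.

*Step 1: filling the panel with rings.* Let $0<a\le m^{-1/2}$. Write $\lfloor N/d\rfloor$ as a sum of integers in $[m,2m)$. For each summand, form an independent ring (2.3) of that width. All rings use the same $a$ and $s$.

Fewer than $d$ units remain. For these, take independent standard normal $b_{ti},u_{ti}$ and set $y_{ti}=b_{ti}/\omega_s+u_{ti}$. The whole panel then satisfies

$$\Omega y_t=b_t+\Omega u_t,\qquad\Omega=\omega_sI+K,$$

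where $K$ is given by (2.4) within rings and is zero elsewhere. Given the orthogonal matrices, the eigenvalues of $\operatorname{var}(b_t)$ lie in $[0.81,1.21]$. For large $T$, the slopes $\beta_s=1/\omega_s$ satisfy

$$a\rho^{d-1}\le|\beta_+-\beta_-|\le3a\rho^{d-1}.\tag{S.5}$$

For $1\le l<d$, the matrix $P^l$ has one non-zero block in each block row and block column, and this block is Haar orthogonal. Hence $\|P^l\|_\diamond\le(2m)^{1/2}$. Each entry of such a block exceeds $tm^{-1/2}$ in modulus with probability at most $2e^{-t^2/2}$. Taking $t^2=6\log N$ gives

$$\|K\|_\diamond\le2am^{1/2},\qquad \Pr\big(\|K\|_{\max}>3ad\,m^{-1/2}\big)\le2/N.\tag{S.6}$$

By Lemma 1, the rings contribute at most $Ne^{-\ell d}\le1/N$ to the total variation distance between the two signs. The remaining units contribute Kullback–Leibler divergence at most $dT(\beta_+-\beta_-)^2/2\le d\rho^{2d-2}$. Consequently,

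$$\text{the two marginal laws of }(B,Y)\text{ have total variation distance }o(1).\tag{S.7}$$

This and the later $o(1)$ terms are uniform in $a$, $n$ and $R$.

*Step 2: the exogenous example.* Suppose $R>0$ and take $a=\eta R/(4m^{1/2})$. Set

$$x_t=b_t,\qquad W=-K/\omega_s,\qquad\epsilon_t=\Omega u_t/\omega_s=(I-W)u_t.$$

By (S.6), $\|W\|_\diamond\le\eta R$. So M1 to M4 hold with $n=0$ for every draw. By (S.1), (S.5) and (S.7),

$$\mathfrak r(0,R)\ge a\rho^{d-1}/2\ge e^{-Cd}RT^{-1/2}.\tag{S.8}$$

The bound on individual weights in Remark 1 also follows from (S.6).

*Step 3: the exactly sparse example.* Suppose $n\ge1$ and set

$$k=\min(n/N,T^{1/2}),\qquad q=\frac{k}{200md},\qquad h=\frac{e^{-d}}{2(d+1)T^{1/2}},\qquad a=\frac{qh11^{-d}m^{1/2}}{3d}.$$

Then $2am^{1/2}\le e^{-d}$ and $a\ge e^{-Cd}k/T$. By (S.6), the event $\|K\|_{\max}\le qh11^{-d}$ has probability $1-o(1)$.

On this event, draw $K'_{ij}\sim\pi_{K_{ij}}$ independently for all ordered pairs of distinct units in the same ring. Set the other entries of $K'$ to zero. Off the event, set $K'=0$. With new independent standard normal vectors $g_t$, define

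$$\zeta=K'-K,\qquad x_t=b_t+\zeta y_t+g_t.\tag{S.9}$$

Then $(\omega_sI+K')y_t=x_t+\Omega u_t-g_t$. Since $y_t=\Omega^{-1}b_t+u_t$, model (2.1) holds with slope $\beta_s$ and

$$W=-K'/\omega_s,\qquad\epsilon_t=(\Omega u_t-g_t)/\omega_s,\qquad\Gamma=I+\zeta\Omega^{-1},\qquad v_t=\zeta u_t+g_t.$$

Given the parameters, these variables are Gaussian and $(\epsilon_t,v_t)$ is independent of $b_t$.

Given $K$, the number of non-zeros in a row or column of $K'$ is a sum of independent Bernoulli variables with mean at most $2mdq=k/100$. By Markov's inequality, $K'$ has at most $n$ non-zeros with probability at least $0.99$. By Chernoff's bound, all row and column counts are at most $T^{1/2}$, except with probability at most $2N2^{-\sqrt T}=o(1)$.

In that case $\|K'\|_\diamond\le T^{1/2}dh\le e^{-d}$, and also $\|K\|_\diamond\le e^{-d}$. Hence $\|W\|_\diamond$ and $\|\Gamma-I\|_\diamond$ are $o(1)$, and both error covariances have norm at most $2+o(1)$. For large $T$, each prior therefore gives probability at least $0.98$ to $\mathcal P(n,0)$.

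*Step 4: the regressor reveals almost nothing more.* With probability $1-o(1)$, we have $\|K\|_{\max}\le qh11^{-d}$ and every row of $Y$ has norm at most $2T^{1/2}$. The latter follows from a chi-square bound, since $\operatorname{var}(y_{ti})\le2.1$. Condition on such $(K,B,Y)$.

The random entries of $\zeta$ are then independent and bounded by $(d+1)h$. By Lemma 2(i), they have the same first $d$ moments as $\pi_0$. Replace them in (S.9), one at a time, by independent draws from $\pi_0$.

Given the other entries, replacing $\zeta_{ij}$ affects only the component of row $i$ of $X$ along row $j$ of $Y$. Lemma 2(ii) applies with $\varepsilon=2(d+1)hT^{1/2}=e^{-d}$. All the replacements together cost at most $N^2e^{-d^2}\le N^{-2}$ in total variation.

After the replacements, $X$ is generated from $(B,Y)$ by a rule that depends on neither $K$ nor $s$. By (S.7), the two original laws of $(B,Y,X)$ are at distance $o(1)$. Now (S.1) and (S.5) give

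$$\mathfrak r(n,0)\ge a\rho^{d-1}/2\ge e^{-Cd}k/T.\tag{S.10}$$

Since $\mathfrak r$ is non-decreasing in both arguments, (S.2), (S.8) and (S.10) prove the theorem. ∎

### S.5 Proof of Theorem 1

We use the second order Stein inequality (see Bellec and Zhang, 2021). For a standard Gaussian vector $Z$ and a Lipschitz vector field $\psi$ on the same space,

$$E\{\langle Z,\psi(Z)\rangle-\operatorname{div}\psi(Z)\}^2\le E\|\psi(Z)\|^2+E\|\nabla\psi(Z)\|_F^2.\tag{S.11}$$

By M1 to M3, $\|\Theta^{-1}\|\le C$. We can also write $\epsilon_t=J_1z_t$ and $u_t=J_2z_t$, where $z_t\sim N(0,I_{2N})$ is independent of $B$ and $\|J_1\|,\|J_2\|\le C$.

Put $S=(BB^{\mathrm T})^{-1/2}$. For small $c_0$, the standard bounds on singular values of Gaussian matrices give $\|S\|\le CT^{-1/2}$ with probability tending to one. Condition on such a $B$. Since $B^{\mathrm T}S$ has orthonormal columns, $Z=(z_1,\dots,z_T)B^{\mathrm T}S$ is a standard Gaussian $2N\times N$ matrix.

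From $\beta X=(I-W)Y-\mathcal E$ and $\operatorname{tr}W=0$,

$$N\beta\big(\beta^{-1}-\widehat\beta_L^{-1}\big)=\operatorname{tr}\{\mathcal EB^{\mathrm T}(YB^{\mathrm T})^{-1}\}=\langle Z,\Psi(Z)\rangle,\tag{S.12}$$

where $\Psi(Z)=\{F(Z)J_1\}^{\mathrm T}$ and $F(Z)=S(\Theta+J_2ZS)^{-1}$.

Choose $c>0$ so that $\|\Theta^{-1}J_2ZS\|\le1/2$ on the convex set $\mathcal C=\{Z:\|Z\|\le cT^{1/2}\}$. For small enough $c_0$, $Z$ lies in the interior of $\mathcal C$ with probability tending to one. On $\mathcal C$ we have $\|F\|\le CT^{-1/2}$, and the differential of $F$ is $-FJ_2(dZ)F$. Thus, on $\mathcal C$,

$$\|\Psi\|_F^2\le CN/T,\qquad\operatorname{Lip}(\Psi)\le C/T,\qquad|\operatorname{div}\Psi|=|\langle FJ_1,FJ_2\rangle|\le CN/T,$$

where the Lipschitz constant refers to the Frobenius norm.

Apply (S.11), in dimension $2N^2$, to the composition of $\Psi$ with the Euclidean projection onto $\mathcal C$. The right side is at most $C(N/T+N^2/T^2)$. Hence (S.12) is $O_p\{(N/T)^{1/2}\}$, that is, $\widehat\beta_L^{-1}-\beta^{-1}=O_p(\nu)$. By M1, $\widehat\beta_L-\beta=O_p(\nu)$. The matching lower bound is (S.2). ∎

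### S.6 Proof of Theorem 2

*Step 1: the constructed instruments.* Choose $C_1,\dots,C_4$ sufficiently large, in that order. By Bernstein's inequality and a union bound, $V_h=\operatorname{var}(b_t)^{-1}B_h$ is feasible with probability tending to one. For the chosen $V_h$,

$$\widehat\Theta_h-\Theta=\Theta(B_hV_h^{\mathrm T}/T_h-I)+U_hV_h^{\mathrm T}/T_h.$$

Assumptions M1 and M3 bound $\|\Theta\|_\diamond$ and $\|\Theta^{-1}\|_\diamond$. Given $B_h$, the entries of the last term are centered Gaussian with variance at most $C/T$. So $\|\widehat\Theta_h-\Theta\|_{\max}\le Cc_T$ with probability tending to one.

On this event $\Theta^{-1}$ is feasible for $Q$. For the chosen $Q$, the matrix $D=Y_2G^{\mathrm T}/T_2-I=\widehat\Theta_2Q-I$ satisfies $\|D\|_{\max}\le Cc_T$.

The matrix $G$ is independent of $\mathcal E_2$, and its rows have norm at most $CT^{1/2}$. At the true parameter, $\mathcal M$ equals $\mathcal M_*=\mathcal E_2G^{\mathrm T}/T_2$. Given $G$, its entries are centered Gaussian with variance at most $C/T$. For each $L$ in (2.6), $\langle L,\mathcal M_*\rangle$ has conditional variance at most $\kappa\|LG\|_F^2/T_2^2\le CN^2\nu^2$.

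For large $T$, then, with probability at least $1-\alpha$, the bound on $D$ holds and the true parameter satisfies (2.6). We work on this event.

*Step 2: reduction to the error in $W$.* Let hats denote the solution of (2.6). Put $\Delta=\widehat W-W$, $e=\widehat\beta_S-\beta$ and $J=X_2G^{\mathrm T}/T_2$. Then

$$\mathcal M_*-\widehat{\mathcal M}=\Delta+\Delta D+eJ,\qquad\beta J=(I-W)(I+D)-\mathcal M_*.\tag{S.13}$$

The second identity gives $\|J\|_{\max}\le C$ and $\beta J_{ii}\ge1/2$ for all $i$. Moreover, $\Delta$ has zero diagonal and $\|\Delta\|_\infty\le2$.

A diagonal entry of the first identity gives $|e|\le Cc_T$. Its other entries then give $\|\Delta\|_{\max}\le Cc_T$. Its trace gives

$$|e|\le C\big(\nu+c_T|\Delta|_1/N\big).\tag{S.14}$$

Since $|\Delta|_1\le2N$, it remains to prove

$$|\Delta|_1/N\le C(\nu+R+nc_T/N).\tag{S.15}$$

*Step 3: the error in $W$.* Write $\Delta=L+E$, where $E=\widehat A-A$, $L=\sum_rf_rW_{0r}$ and $f=\widehat\delta-\delta$. By R1, $\|L\|_\infty\le C\|f\|$. Let $\mathcal S$ be the exceptional set in M4. Since $|\widehat A|_1\le|A|_1$,

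$$|E|_1\le2|E_{\mathcal S}|_1+2NR\le Cn(c_T+\|f\|)+2NR.\tag{S.16}$$

If $M=0$, this proves (S.15) for every $n$.

Suppose $M>0$ and $n\le c_1N$. Take the inner product of the first identity in (S.13) with $L$. Using (2.6) and $|\langle L,\Delta D\rangle|\le\|L\|_\infty|\Delta|_1\|D\|_{\max}$, we obtain

$$N\|f\|^2/\kappa\le\|L\|_F^2\le C\|f\|\big(N\nu+|E|_1+c_T|\Delta|_1+N|e|\big).$$

Substitute (S.14) and $|\Delta|_1\le|E|_1+CN\|f\|$. As $c_T\to0$, this gives $\|f\|\le C(\nu+|E|_1/N)$. Insert this in (S.16). For small enough $c_1$, the term $Cn|E|_1/N$ can be absorbed on the left, and (S.15) follows.

Finally, suppose $n>c_1N$, so that the expert matrices are omitted. By R1, $W$ itself satisfies M4 with $n$ replaced by $n+\kappa^2N\le Cn$. The case $M=0$ applies. ∎
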